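\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\begin{frontmatter}

\title{Minimum Sensing Graphs for Non-Uniform Scaling of Generic Formations along Rotating Axes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Matrix-valued Laplacians let a formation stretch along a set of orthogonal axes, but existing sensing graphs are designed for one choice of axes and can fail when the axes turn. This paper asks how many links a fixed graph needs to carry a suitable positive semi-definite Laplacian for every orientation of the axes. For $n\ge d+2$ agents in generic position in $\R^d$, with at least $d+1$ leaders, the answer is exactly $\lceil (d+1)n/2\rceil$ when $d\ge3$. The same formula holds in the plane for all sufficiently large $n$. Thus $2n$ links suffice in $\R^3$, where affine formation control needs $3n-5$, at the price that the weights depend on the current axes. In odd dimensions the optimum is attained by explicit local weights and is preserved by a distributed joining protocol.
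\end{abstract}

\begin{keyword}
Formation control, Matrix-valued Laplacian, Rigidity theory, Open multi-agent systems.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A formation that moves through a cluttered environment must deform, and richer deformations require more sensing. Among Laplacian-based methods, affine formation control (\cite{Lin2016,Zhao2018}) allows every linear deformation. For $n\ge d+2$ agents in generic position in $\R^d$, it needs at least $dn-\binom{d+1}{2}+1$ links, a bound attained for $d=2,3$ by \cite{Kelly2014}. Its incremental constructions attach each newcomer to $d+1$ agents (\cite{Yang2019,Li2026}).

Non-uniform scaling control (\cite{he2025}) is a cheaper alternative, in which the formation stretches only along the columns of a prescribed matrix $R\in\SO(d)$. \cite{he2026a} showed that two links per newcomer then maintain a positive semi-definite Laplacian with the correct null space, in any dimension. \cite{he2026b} extended this to departures and link changes, and proved that 2-connectivity is necessary if any two agents may lead.

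In these works $R$ is fixed. A formation that follows a bending corridor, however, must turn its direction of compression, and Fig.~1 of \cite{he2026a} already displays two different frames. \citet[Remark~III.1]{he2025} note that a changing direction must be communicated to the agents. There is also a structural obstacle. The joining rule requires the two neighbors of a newcomer to have different coordinates on each axis, and during a half-turn of an axis \emph{every} pair of agents violates this requirement at some instant.

We therefore call a formation \emph{steerable} if its graph carries a suitable Laplacian for every $R$, and we ask for the sparsest steerable formations. To our knowledge this question has not been studied. One might expect that stretching in all directions costs as many links as affine control, but it needs far fewer. Under an explicit genericity assumption, and with the necessary minimum of $d+1$ leaders or more, we prove the following.

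\begin{enumerate}
\item A steerable formation is $(d+1)$-connected, so it has at least $\lceil(d+1)n/2\rceil$ links (Theorem~\ref{thm:lower}).
\item For $d\ge3$ and all $n\ge d+2$, this bound is attained by a graph that does not depend on the shape (Theorem~\ref{thm:high}). For $d=2$ and all $n$ above an explicit but very large threshold, it is attained by a graph adapted to the shape (Theorem~\ref{thm:plane}).
\item Explicit weights and a local joining protocol maintain steerability with $\lceil(d+1)/2\rceil n$ links, which is optimal for odd $d$ (Theorem~\ref{thm:explicit}, Algorithm~\ref{alg:join}).
\end{enumerate}

\section{Preliminaries and Problem Statement}

\subsection{Notation and Graph Theory}

Throughout, $d\ge2$ and $n\ge d+2$. We write $1_n$ for the all-ones vector, $e_i$ for the standard basis vectors of $\R^n$, and $\otimes$ for the Kronecker product.

The sensing graph $G=(V,E)$, with $V=\{1,\dots,n\}$, is undirected, and its edges are called \emph{links}. It is $(d+1)$-connected if it stays connected after any $d$ or fewer agents are deleted. A \emph{Laplacian on $G$} is a symmetric matrix $L=[L_{ij}]$ with $d\times d$ blocks and zero block row sums, such that $L_{ij}=0$ for distinct unlinked $i,j$. A \emph{scalar Laplacian on $G$} is a matrix
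\[
\Omega_w=\sum_{\{i,j\}\in E}w_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad w\in\R^E .
\]

For $n\ge2k+1$, the \emph{ring graph} $C_n^k$ links $i$ to $i\pm1,\dots,i\pm k$ modulo $n$, and has $kn$ links. \cite{Harary1962} constructed a $(d+1)$-connected graph $H_{d+1,n}$ with exactly $\lceil(d+1)n/2\rceil$ links. It consists of $C_n^{\lceil d/2\rceil}$ and, when $d$ is even, $\lceil n/2\rceil$ links across the ring.

\subsection{Non-Uniform Scaling along Arbitrary Axes}

Let $\tilde p_1,\dots,\tilde p_n\in\R^d$ be the nominal positions, stacked in $\tilde p$. For a unit vector $r$ and for $x\in\R^n$, put
\[
x(r)=[r^\top\tilde p_1,\dots,r^\top\tilde p_n]^\top,\qquad \A(x)=\spn\{1_n,x\}.
\]
For $R=[r_1,\dots,r_d]\in\SO(d)$, the shape space $\varPi(\tilde p,R)$ consists of the configurations $p_i=R\diag(s)R^\top\tilde p_i+\tau$ with $s,\tau\in\R^d$. Equivalently,
\begin{equation}\label{eq:Pi}
\varPi(\tilde p,R)=\Big\{\sum_{l=1}^d u^l\otimes r_l \;\Big|\; u^l\in\A(x(r_l))\Big\}.
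\end{equation}
The agents are divided into leaders and followers, and $L_{ff}$ denotes the follower block of $L$. The properties required by \cite{he2026a} are
\begin{equation}\label{eq:spec}
L\succeq0,\qquad \ker(L)=\varPi(\tilde p,R),\qquad L_{ff}\succ0 .
\end{equation}

\subsection{Problem Statement}

The formation $(G,\tilde p)$ is \emph{steerable} if, for every $R\in\SO(d)$, some Laplacian $L(R)$ on $G$ satisfies \eqref{eq:spec}. It is \emph{smoothly steerable} if $L(R)$ can be chosen to depend smoothly on $R$.

\begin{prob}\label{pb:main}
Given $\tilde p$, find the least number of links of a graph $G$ for which $(G,\tilde p)$ is steerable.
\end{prob}

The next two assumptions are in force throughout Section~\ref{sec:main}.

\begin{assum}\label{as:gen}
For every unit vector $r$, the vector $x(r)$ has at least $n-d+1$ distinct entries.
\end{assum}

Equivalently, the vectors $\tilde p_i-\tilde p_j$ along the edges of any $d$-edge forest on $V$ are linearly independent. These vectors can be prescribed freely, so each of the finitely many determinants involved is a nonzero polynomial in $\tilde p$. The assumption therefore holds on an open set of full measure. We use it as follows: if $x(r)$ is constant on each of the disjoint nonempty sets $P_1,\dots,P_q$, then
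\begin{equation}\label{eq:ties}
\sum_{a=1}^q(|P_a|-1)\le d-1 .
\end{equation}

\begin{assum}\label{as:lead}
There are at least $d+1$ leaders.
\end{assum}

This is necessary for steerability. With fewer leaders, some $x(r)$ takes one value $c$ on all of them. If $r$ is a column of $R$, then $(x(r)-c1_n)\otimes r$ is a nonzero element of $\varPi(\tilde p,R)$ vanishing on the leaders, so $L_{ff}$ is singular. Conversely, by \eqref{eq:ties}, every $x(r)$ takes at least two values on $d+1$ leaders, so no nonzero element of $\varPi(\tilde p,R)$ vanishes on them. Under our assumptions, the third property in \eqref{eq:spec} thus follows from the first two.

\section{Minimum Sensing Graphs for Steerable Formations}\label{sec:main}

We first reduce Problem~\ref{pb:main} to a single axis and obtain the lower bound. We then give a geometric test for steerability, apply it for $d\ge3$ and for $d=2$, and finish with a distributed implementation.

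\subsection{Reduction to One Axis}

A \emph{certificate} for $x\in\R^n$ is a scalar Laplacian $\Omega\succeq0$ on $G$ with $\ker(\Omega)=\A(x)$.

\begin{lem}\label{lem:split}
A Laplacian on $G$ with $L\succeq0$ and $\ker(L)=\varPi(\tilde p,R)$ exists if and only if each $x(r_l)$ has a certificate $\Omega_l$. In that case one may take $L=\sum_l\Omega_l\otimes r_lr_l^\top$.
\end{lem}

\begin{pf}
Given $L$, the matrix $\Omega_l=(I_n\otimes r_l)^\top L(I_n\otimes r_l)$ is a positive semi-definite scalar Laplacian on $G$. It annihilates $u$ exactly when $u\otimes r_l\in\ker(L)$, that is, when $u\in\A(x(r_l))$. Conversely, for the stated $L$ and $p=\sum_lu^l\otimes r_l$, we have $p^\top Lp=\sum_l(u^l)^\top\Omega_lu^l$. The claim follows from \eqref{eq:Pi}.\eop
\end{pf}

The lower bound is a linear version of the reflection argument of \cite{Hendrickson1992}.

\begin{thm}\label{thm:lower}
Under Assumptions~\ref{as:gen} and~\ref{as:lead}, if $(G,\tilde p)$ is steerable, then $G$ is $(d+1)$-connected. In particular, $|E|\ge\lceil(d+1)n/2\rceil$.
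\end{thm}

\begin{pf}
Otherwise $V$ has a partition into $S,V_1,V_2$ such that $|S|\le d$, the sets $V_1,V_2$ are nonempty, and no link joins $V_1$ to $V_2$. Since $n\ge d+2$, we may move agents into $S$ until $|S|=d$. Choose $r$ such that $x=x(r)$ equals a constant $c$ on $S$. By \eqref{eq:ties}, $x_i\ne c$ outside $S$. As $r$ is a column of some $R\in\SO(d)$, the vector $x$ has a certificate $\Omega$.

Write $x-c1_n=u+u'$, with $u$ supported on $V_1$ and $u'$ on $V_2$. Then $\Omega(u+u')=0$ and $u^\top\Omega u'=0$. Hence $u^\top\Omega u=0$, so $u\in\A(x)$. But $u$ vanishes on $S\cup V_2$, where $x$ takes at least two values. This forces $u=0$, a contradiction. The link count follows because every agent has at least $d+1$ neighbors.\eop
\end{pf}

In particular, a formation in which some agent has only two neighbors is never steerable, whatever weights are used.

\subsection{A Geometric Test for Steerability}

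For $z=(\xi,f,y)\in\R\times\R\times\R^{n-2}$, define
\[
Q(z)=\xi f-\|y\|^2 ,
\]
and let $\langle\cdot,\cdot\rangle$ be the associated symmetric bilinear form. Write $z\sim z'$ if $Q(z-z')=0$. A \emph{ray} is a full affine line on which the first coordinate is nonconstant and whose direction $\delta$ satisfies $Q(\delta)=0$. The name comes from light rays in Minkowski space. Any two points of a ray are related by $\sim$.

A \emph{lift} of $(G,x)$ is a family of points $z_i=(x_i,f_i,y_i)$ with $z_i\sim z_j$ for every link $\{i,j\}$. We call $(G,x)$ \emph{taut} if all its lifts are collinear. Lifts are second-order flexes in the sense of rigidity theory, and the first half of the next proof specializes the duality of \citet[Corollary~4.8]{Connelly2017}.

\begin{lem}\label{lem:dual}
If $(G,x(r))$ is taut for every unit vector $r$, then $(G,\tilde p)$ is smoothly steerable.
\end{lem}

\begin{pf}
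Fix $x=x(r_0)$. Let the columns of $U\in\R^{n\times(n-2)}$ be a basis of $\A(x)^\perp$, and put $\mathcal W=\{w:\Omega_wx=0\}$. Suppose that $x$ has no certificate. Then the subspace $\{U^\top\Omega_wU:w\in\mathcal W\}$ misses the open cone of positive definite matrices. By separation, it is orthogonal to some nonzero $Z\succeq0$. The rows $y_i$ of $Y=UZ^{1/2}$ therefore satisfy
\[
\sum_{\{i,j\}\in E}w_{ij}\|y_i-y_j\|^2=0\quad\text{for all }w\in\mathcal W .
\]
Since $f^\top\Omega_wx=\sum w_{ij}(x_i-x_j)(f_i-f_j)$, every vector in $\mathcal W^\perp$ has entries $(x_i-x_j)(f_i-f_j)$ for some $f\in\R^n$. Hence the points $(x_i,f_i,y_i)$ form a lift for some $f$. This lift is collinear and $x$ is nonconstant, so the columns of $Y$ lie in $\A(x)$. They also lie in $\A(x)^\perp$, so $Y=0$, a contradiction. Thus $x$ has a certificate $\Omega_w$.

We next show that the links with $x_i\neq x_j$ connect $V$. Otherwise let $f$ be the indicator of one of their components. Then $(x_i,f_i,0)$ is a lift. It is not collinear, because $f$ takes exactly two values and $x$ takes at least three.

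Choose a spanning tree $T$ of such links. For $r$ near $r_0$, the vectors $(x_i(r)-x_j(r))(e_i-e_j)$, $\{i,j\}\in T$, form a basis of $1_n^\perp$. Expand $\Omega_wx(r)$ in this basis and subtract the coefficients from the weights on $T$. This gives a smooth scalar Laplacian that annihilates $\A(x(r))$ and equals $\Omega_w$ at $r_0$. Its other $n-2$ eigenvalues stay positive near $r_0$, so it is a certificate there.

Convex combinations of certificates for the same vector are certificates. A partition of unity on the sphere therefore yields a smooth certificate $\Omega(r)$ for all $r$, and Lemma~\ref{lem:split} completes the proof.\eop
\end{pf}

Three rules will establish tautness. The first two are second-order forms of familiar facts about universal rigidity on the line (\cite{Jordan2015}). The third concerns ladders, for which see also \cite{Chen2022}.

\begin{lem}\label{lem:rules}
The following statements hold.
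\begin{enumerate}
\item[(a)] If $z\sim z_1$ and $z\sim z_2$ for two distinct points $z_1,z_2$ of a ray, then $z$ lies on that ray.
\item[(b)] If $z_1\sim z_2\sim\dots\sim z_q\sim z_1$, $q\ge3$, and the first coordinates of $z_1,\dots,z_q$ strictly increase, then these points lie on one ray.
\item[(c)] Let $z_1,z_2,z_3,z_4$ be distinct points in this order on a ray $\ell$. Let $z_1',z_3',z_2',z_4'$ be distinct points in this order on a ray $\ell'$. If $z_a\sim z_a'$ for $a=1,\dots,4$, then $\ell=\ell'$.
\end{enumerate}
\end{lem}

\begin{pf}
(a) Put $\delta=z_2-z_1$ and $\delta'=z-z_1$. Since $Q$ vanishes at $\delta$, $\delta'$ and $\delta'-\delta$, the bilinear form vanishes on their span. Choose $t$ with $\delta'-t\delta=(0,f,y)$. Evaluating $Q$ at this vector gives $y=0$, and pairing it with $\delta$ then gives $f=0$.

(b) Write $\delta_a=z_{a+1}-z_a=\xi_a(1,\|\eta_a\|^2,\eta_a)$ with $\xi_a>0$. Then
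\[
0=Q\Big(\sum_{a=1}^{q-1}\delta_a\Big)=\sum_{a<b}\xi_a\xi_b\|\eta_a-\eta_b\|^2 ,
\]
so all $\delta_a$ are parallel.

(c) Parametrize the rays by their first coordinates as $z(t)$ and $z'(t')$. Since $Q$ vanishes on both directions,
\[
F(t,t'):=Q(z(t)-z'(t'))=\alpha tt'+\beta t+\gamma t'+\epsilon .
\]
This function has four zeros $(t_a,t_a')$. Suppose that $F\not\equiv0$. If $\alpha\epsilon=\beta\gamma$, then $F$ is an affine function of $t$ times an affine function of $t'$, so it vanishes at no more than two of the four points. Otherwise $t_a'=-(\beta t_a+\epsilon)/(\alpha t_a+\gamma)$, and this M\"obius map preserves the cross-ratio
\[
\frac{(t_1-t_2)(t_3-t_4)}{(t_3-t_2)(t_1-t_4)} .
\]
The cross-ratio is negative for the $t_a$ and positive for the $t_a'$, a contradiction. Hence $F\equiv0$, and (a) gives $\ell'=\ell$.\eop
\end{pf}

By (a), every lift places a clique on which $x$ is nonconstant on a ray. As a first application, we obtain a partial converse of Theorem~\ref{thm:lower}.

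\begin{prop}\label{prop:conv}
Let $G$ be $(d+1)$-connected, and suppose that a set $K$ of $d+1$ leaders forms a clique. Then $(G,\tilde p)$ is smoothly steerable for all $\tilde p$ in a nonempty open set.
\end{prop}

\begin{pf}
By the convex embedding theorem of \cite{Linial1988}, the agents can be placed in $\R^d$, with no $d+1$ on a hyperplane, so that each agent outside $K$ lies in the convex hull of its neighbors. Each such agent then lies in the interior of that hull. This persists for all nearby $\tilde p$ satisfying Assumption~\ref{as:gen}.

For any $r$, each agent outside $K$ has one neighbor with a strictly larger entry of $x(r)$ and one with a strictly smaller entry. It therefore lies on a strictly monotone path with both ends in $K$. By Lemma~\ref{lem:rules}(b), every lift places it on the ray of $K$. Now apply Lemma~\ref{lem:dual}.\eop
\end{pf}

This proposition chooses the shape to suit the graph. Problem~\ref{pb:main} prescribes the shape, and we turn to it now.

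\subsection{Optimal Graphs in Dimension Three and Higher}

Arrange the agents on a ring in any order, and fix $k$ and $x=x(r)$. A \emph{window} is a set of $k+1$ consecutive agents on which $x$ is nonconstant. A \emph{plateau} is a maximal set of consecutive agents on which $x$ is constant, provided that it has at least $k$ members.

\begin{lem}\label{lem:ring}
Let $k\ge2$ and $d\le2k<n$. Let $z_1,\dots,z_n$ be points of a real coordinate space with first coordinates $x_1,\dots,x_n$. Suppose that the points of each window lie on a line, called a window line. Then either all $z_i$ are collinear, or $d=2k$ and one of the following holds.
\begin{enumerate}
\item[(i)] There is a partition $V=S\cup V_1\cup V_2$ with $|S|=d$ and $V_1,V_2\neq\emptyset$, and there are window lines $\ell_1,\ell_2$ through a point $\zeta$, such that $z_i=\zeta$ on $S$ and $z_i\in\ell_a\setminus\{\zeta\}$ on $V_a$.
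\item[(ii)] There are three distinct points $\zeta_1,\zeta_2,\zeta_3$, each two of which span a window line, and these three lines contain all $z_i$.
\end{enumerate}
\end{lem}

\begin{pf}
Put $K_i=\{i,\dots,i+k-1\}$. If $x$ is nonconstant on $K_i$, then $K_{i-1}\cup K_i$ and $K_i\cup K_{i+1}$ are windows. Their lines share two distinct points, so they coincide. If there is no plateau, this proves collinearity.

Otherwise let $P_1,\dots,P_q$ be the plateaus in cyclic order. Let $K_i$ be the last $k$ agents of $P_a$ and $K_j$ the first $k$ agents of the next plateau, which is $P_a$ itself if $q=1$. Then $x$ is nonconstant on each of $K_{i+1},\dots,K_{j-1}$. Hence one window line $\ell_a$ contains the points of $K_i$, of $K_j$, and of all agents between them. Note that points of a window line with equal first coordinates coincide.

\textbf{Case 1: $q=1$.} By \eqref{eq:ties}, $|P_1|\le d\le2k$. Every agent of $P_1$ is thus among its first $k$ or its last $k$, and $\ell_1$ contains all points.

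If $q\ge2$, then \eqref{eq:ties} gives $|P_a|\le k+1\le2k-1$. The first $k$ and last $k$ agents of $P_a$ overlap, so all of $P_a$ is placed at a single point $\zeta_a\in\ell_{a-1}\cap\ell_a$. The lines $\ell_a$ together contain all points.

\textbf{Case 2: $q=2$.} If $x$ takes different values on $P_1$ and $P_2$, then $\zeta_1\ne\zeta_2$, so $\ell_1=\ell_2$. Otherwise $\zeta_1=\zeta_2$. Applying \eqref{eq:ties} to $S=P_1\cup P_2$ gives $|S|=d=2k$ and shows that no other agent shares this value of $x$. Both arcs between the plateaus are nonempty, by maximality. This is (i).

\textbf{Case 3: $q\ge3$.} The inequalities $q(k-1)\le d-1\le2k-1$ force $k=2$, $q=3$ and $d=4$. Then \eqref{eq:ties} holds with equality, so the three plateaus have distinct values. This is (ii).\eop
\end{pf}

\begin{thm}\label{thm:high}
Let $d\ge3$ and $n\ge d+2$, and let Assumptions~\ref{as:gen} and~\ref{as:lead} hold. If $G$ is $(d+1)$-connected and contains $C_n^{\lceil d/2\rceil}$, then $(G,\tilde p)$ is smoothly steerable. Consequently, the minimum in Problem~\ref{pb:main} is $\lceil(d+1)n/2\rceil$, and $H_{d+1,n}$ attains it for every numbering of the agents.
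\end{thm}

\begin{pf}
Take $k=\lceil d/2\rceil$ and a lift of $(G,x(r))$. Each window is a clique, so it lies on a ray, and Lemma~\ref{lem:ring} applies.

In case (i), $G-S$ is connected, so some $v\in V_1$ is linked to some $v'\in V_2$. Then $z_{v'}\sim z_v$ and $z_{v'}\sim\zeta$. Lemma~\ref{lem:rules}(a) gives $z_{v'}\in\ell_1$, whence $\ell_2=\ell_1$.

In case (ii), $\zeta_3\sim\zeta_1$ and $\zeta_3\sim\zeta_2$. Hence $\zeta_3$ lies on the ray through $\zeta_1$ and $\zeta_2$, and the three lines coincide.

Every lift is therefore collinear. Lemma~\ref{lem:dual} and Theorem~\ref{thm:lower} finish the proof.\eop
\end{pf}

\subsection{Optimal Graphs in the Plane}

For $d=2$, the lower bound allows only three neighbors per agent, which is too few for overlapping cliques around a ring. We use the geometry of $\tilde p$ instead. Assumption~\ref{as:gen} now says that each $x(r)$ has at most one pair of equal entries. In particular, no three agents are collinear.

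Choose coordinates in which the agents have distinct abscissae. A \emph{convex chain} is a sequence of agents with increasing abscissae whose consecutive slopes are strictly monotone. By the theorem of \cite{Erdos1935}, any set of more than $\binom{2N-4}{N-2}$ agents contains a convex chain of $N$ agents.

A \emph{module} is the following graph on a convex chain $a_1,\dots,a_h,b_1,\dots,b_h$ with $h=83$. Its links are those of the cycle $a_1\cdots a_hb_1\cdots b_ha_1$, together with the \emph{rungs} $\{a_i,b_i\}$ for $i\not\equiv2\pmod5$. The paths $a_1\cdots a_h$ and $b_1\cdots b_h$ are its \emph{rails}. The agents without a rung are its \emph{ports}.

Each rail has $17$ ports, with indices $2,7,\dots,82$. Ports have degree two and all other agents have degree three. Distinct ports are at distance at least three. The reversal $a_i\leftrightarrow b_{h+1-i}$ is an automorphism of the module. Below we identify an agent with its point in a lift.

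\begin{lem}\label{lem:module}
In every lift of a module over $x=x(r)$, one rail lies on a ray $\ell$ and $x$ is strictly monotone along it. On the other rail, some agent between any two consecutive ports lies on $\ell$.
\end{lem}

\begin{pf}
Let $r=[\rho_1,\rho_2]^\top$. The increments of $x$ along the chain are positive multiples of $\rho_1+\rho_2\sigma_j$, where the slopes $\sigma_j$ are strictly monotone. Replacing $(x,f)$ by $(-x,-f)$ preserves lifts. We may therefore assume that the negative increments come first, then at most one zero increment, then the positive ones. Any of these groups may be empty.

If $x_{a_h}\ne x_{b_1}$, we may assume by reversal that $x_{a_h}<x_{b_1}$. Then $x$ strictly increases along the cycle $a_h,b_1,\dots,b_h$. If $x_{a_h}=x_{b_1}$, then $x_{a_1}\ne x_{b_h}$, and we may assume by reversal that $x_{b_h}<x_{a_1}$. Then $x$ strictly increases along the cycle $b_1,\dots,b_h,a_1$. In both cases Lemma~\ref{lem:rules}(b) places $b_1,\dots,b_h$ on a ray $\ell$. Moreover, for some $i_0\le h$, the vector $x$ strictly decreases along $a_1,\dots,a_{i_0}$ and strictly increases along $a_{i_0+1},\dots,a_h,b_1,\dots,b_h$.

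Consider the four rungs between two consecutive ports. Their indices are at least $3$. If one index $i$ exceeds $i_0$, then $x$ strictly increases along the cycle $a_i,\dots,a_h,b_1,\dots,b_i$.

Otherwise $x_{a_i}-x_{b_i}$ strictly decreases over the four indices, so it has the same nonzero sign at two of them, say $i<j$. If this sign is positive, then $x$ strictly increases along the cycle $b_i,\dots,b_j,a_j,\dots,a_i$. If it is negative, then $x$ strictly increases along the cycle $a_j,\dots,a_i,b_i,\dots,b_j$.

In each case the cycle lies on a ray that shares two distinct points with $\ell$. Hence $a_i$ lies on $\ell$.\eop
\end{pf}

We call the first rail in Lemma~\ref{lem:module} the \emph{straight} rail. Which rail is straight depends on $r$.

\begin{thm}\label{thm:plane}
Let $d=2$ and $n\ge251\binom{328}{164}$, and let Assumptions~\ref{as:gen} and~\ref{as:lead} hold. Then $(G,\tilde p)$ is smoothly steerable for some graph $G$ with $\lceil3n/2\rceil$ links, and this is the minimum in Problem~\ref{pb:main}.
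\end{thm}

\begin{pf}
\textbf{Step 1: Construction.} Put $n_1=\binom{328}{164}$. Extract disjoint convex chains of $166$ agents until $t\le n_1$ agents are left over. Build modules $\Gamma_1,\dots,\Gamma_g$ on these chains, with indices taken modulo $g$. Note that $t\equiv n\pmod2$ and $2g\ge500n_1/166\ge3n_1+5$. We now give every port exactly one \emph{external} link.

First, for each $j$, each rail of $\Gamma_j$ and each rail of $\Gamma_{j+1}$, choose unused ports $c_1,c_2,c_3,c_4$ in this order on the former rail and $c_1',c_3',c_2',c_4'$ in this order on the latter. Add the four links $\{c_a,c_a'\}$. This uses $16$ ports per rail and leaves two per module.

Second, link each leftover agent to three unused ports. If $t$ is odd, give one leftover agent a fourth port.

An even number $2m\ge4$ of ports remain. List them module by module, and link the $i$th to the $(i+m)$th for $i\le m$. Since $m\ge2$, these links join different modules.

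Every agent now has degree three, except for one of degree four when $n$ is odd. Thus $|E|=\lceil3n/2\rceil$. Every external link ends at a port, each port has just one external link, and no external link joins two ports of one module. It follows that:
\begin{quote}
$(*)$ A cycle that uses an external link contains a path inside a module between two distinct ports, and it has length at least five.
\end{quote}

\textbf{Step 2: The modules share one ray.} Fix a lift of $(G,x(r))$. By Lemma~\ref{lem:rules}(c), the four links between the straight rails of $\Gamma_j$ and $\Gamma_{j+1}$ force their rays to coincide. Let $\ell$ be the common ray, and let $X$ be the set of agents not on $\ell$.

By Lemma~\ref{lem:module}, the part of $X$ in a module consists of subpaths of its other rail, each containing at most one port. By $(*)$, the induced graph $G[X]$ is a forest.

\textbf{Step 3: The set $X$ is empty.} By Lemma~\ref{lem:rules}(a), all neighbors outside $X$ of a given agent of $X$ have the same value of $x$. No three agents share a value, so $G[X]$ has no isolated vertex.

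If $X\ne\emptyset$, the forest therefore has two leaves $v,v'$. Each has at least two neighbors outside $X$, and these must be the unique pair $\{c,c'\}$ with $x_c=x_{c'}$. By $(*)$, the cycle $v,c,v',c'$ lies in one module, so $v$ and $v'$ lie on the same rail. Two agents of one rail have two common neighbors in the module only if they are the ends of that rail. Their common neighbors are then the ends of the opposite rail. That rail is straight, so $x_c\ne x_{c'}$, a contradiction.

Hence every lift is collinear, and Lemma~\ref{lem:dual} and Theorem~\ref{thm:lower} apply.\eop
\end{pf}

\begin{rem}
Until now, stretching along all axes on one sparse graph was available through affine formation control. For generic shapes this needs $2n-2$ links in $\R^2$ and $3n-5$ in $\R^3$ (\cite{Kelly2014}). Theorems~\ref{thm:high} and~\ref{thm:plane} lower the leading term from $dn$ to $(d+1)n/2$. For large $n$, our graphs have too few links even to be generically rigid in $\R^d$, although every projection onto a line carries a positive semi-definite stress matrix of maximal rank. The saving has a cost: followers must know the current $R$, which affine control does not require. They still need neither $s$ nor $\tau$.
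\end{rem}

\subsection{Explicit Weights and Distributed Agent Joining}

The weights in Lemma~\ref{lem:dual} come from a semidefinite feasibility problem. On a suitable ring graph they can be replaced by the triplet blocks of \cite{he2026a}. For agents $i,j,v$, put
\[
\begin{split}
W_{ij}&=\diag\big(R^\top(\tilde p_i-\tilde p_j)\big)R^\top,\\
M_{ijv}\,p&=W_{jv}p_i+W_{vi}p_j+W_{ij}p_v .
\end{split}
\]
Let $\mathcal T$ be the set of triplets $(i,i+a,i+b)$, modulo $n$, with $0<a<b\le k$. Given any constant diagonal matrices $D_{ijv}\succ0$, define the following Laplacian on $C_n^k$:
\begin{equation}\label{eq:L}
L(R)=\sum_{(i,j,v)\in\mathcal T}M_{ijv}^\top D_{ijv}M_{ijv}.
\end{equation}

\begin{thm}\label{thm:explicit}
Let $d\ge2$, $k=\lceil(d+1)/2\rceil$ and $n\ge2k+1$, and let Assumptions~\ref{as:gen} and~\ref{as:lead} hold. Then \eqref{eq:L} satisfies \eqref{eq:spec} for every $R\in\SO(d)$. For odd $d$, the $kn$ links of $C_n^k$ are the fewest possible.
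\end{thm}

\begin{pf}
Clearly $L(R)\succeq0$, and $L(R)p=0$ exactly when $M_{ijv}p=0$ for all triplets. Fix $l$, and put $x=x(r_l)$ and $u_i=r_l^\top p_i$. The $l$th entry of $M_{ijv}p$ is
\[
(x_j-x_v)u_i+(x_v-x_i)u_j+(x_i-x_j)u_v .
\]
It vanishes exactly when the planar points $(x_i,u_i)$, $(x_j,u_j)$, $(x_v,u_v)$ are collinear. This holds for all triplets if $u\in\A(x)$.

Conversely, if it holds for all triplets, then the points of each window are collinear. Since $d<2k$, Lemma~\ref{lem:ring} shows that all $n$ points are collinear, so $u\in\A(x)$. By \eqref{eq:Pi}, $\ker(L(R))=\varPi(\tilde p,R)$. Optimality follows from Theorem~\ref{thm:lower}.\eop
\end{pf}

The order on the ring is arbitrary, so a newcomer can enter at any place. Algorithm~\ref{alg:join} transforms \eqref{eq:L} into the same expression for the enlarged ring, and is therefore correct by Theorem~\ref{thm:explicit}. It involves $2k$ existing agents and increases the link count by $k$. In $\R^3$ this is a net cost of two links per agent, the same as for fixed axes in \cite{he2026a}. Reversing the steps handles a departure, provided that $2k+1$ agents, including $d+1$ leaders, remain.

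\begin{algorithm}[htbp]
\caption{Agent Joining with Steerable Axes}
\label{alg:join}
\begin{algorithmic}[1]
\Require $C_n^k$ with weights \eqref{eq:L}, as in Theorem~\ref{thm:explicit}; a newcomer $v$ such that the enlarged team satisfies Assumption~\ref{as:gen}
\Ensure $C_{n+1}^k$ with weights satisfying \eqref{eq:spec} for all $R$
\State Agent $v$ picks two consecutive agents, locally numbered $0$ and $1$, and takes the place between them.
\State Agent $v$ links to agents $1-k,\dots,k$ and exchanges nominal positions with them.
\State For $i=1-k,\dots,0$, the old triplets $(i,i+a,i+k)$, $0<a<k$, are discarded and the link $\{i,i+k\}$ is dropped.
\State The triplets of the enlarged ring that contain $v$ are added.
\State Each agent evaluates its blocks of \eqref{eq:L} from its own triplets and the current $R$.
\end{algorithmic}
\end{algorithm}

Smooth steerability also allows the axes to turn during a maneuver. Consider the follower law of \cite{Fang2022}, as used by \cite{he2026a}, with the weights evaluated at $R(t)$:
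\begin{equation}\label{eq:law}
\begin{split}
\dot p_i&=-\beta_1\chi_i-\beta_2\sgn(\chi_i),\\
\chi_i&=\sum_{j\ne i}L_{ij}(R(t))(p_j-p_i).
\end{split}
\end{equation}
Since $\SO(d)$ is compact, there are $\lambda,\mu>0$ with $L_{ff}(R)\succeq\lambda I$ and $\|\frac{d}{dt}L_{ff}(R(t))\|\le\mu\|\dot R\|$.

\begin{cor}
Let $L(R)$ be smooth and satisfy \eqref{eq:spec} for all $R$. Let $p_i^*=R\diag(s)R^\top\tilde p_i+\tau$, where $R,s,\tau$ are continuously differentiable in time, $\|\dot R\|\le\omega$ and $\|\dot p^*\|_\infty\le\beta_2$. If the leaders follow $p^*$ exactly and $\beta_1>\mu\omega/(2\lambda^2)$, then every Filippov solution of \eqref{eq:law} converges exponentially to $p^*$.
\end{cor}

\begin{pf}
Let $\varepsilon$ be the stacked follower error. Since $L(R)p^*=0$, we have $\chi=L_{ff}\varepsilon$. For $\Phi=\frac12\varepsilon^\top L_{ff}\varepsilon$, almost everywhere,
\[
\begin{split}
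\dot\Phi&\le-\beta_1\|\chi\|^2-(\beta_2-\|\dot p^*\|_\infty)\|\chi\|_1+\tfrac12\mu\omega\|\varepsilon\|^2\\
&\le-(2\beta_1\lambda-\mu\omega/\lambda)\,\Phi .
\end{split}
\]
The claim follows from $\|\varepsilon\|^2\le2\Phi/\lambda$.\eop
\end{pf}

\section{Examples}

We give two exact examples that can be checked by hand. Their shapes violate Assumption~\ref{as:gen}, but the proofs need less than that assumption. Lemma~\ref{lem:split} does not use it. Theorem~\ref{thm:lower} needs only that no $d+1$ agents lie on a hyperplane. Theorem~\ref{thm:explicit} needs only that the leaders affinely span $\R^d$ and that each $x(r)$ has at most two plateaus, with distinct values and at most $2k-1$ agents each.

\subsection{Failure of a Fixed-Axis Design}

The simulation of \cite{he2026a} starts from the six-cycle on
\[
(-3,3),\ (3,2),\ (2,0),\ (1,-1),\ (0,-2),\ (-2,-3),
\]
with $R=I_2$. Turning the frame by $45^\circ$, as in their Fig.~1(b), gives the axis $r=[1,-1]^\top/\sqrt2$, for which
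\[
\sqrt2\,x(r)=[-6,1,2,2,2,1]^\top .
\]
On a cycle, $\Omega_wx=0$ means that $w_{i,i+1}(x_{i+1}-x_i)$ is the same on all links. It is zero on $\{3,4\}$, so $w_{12}=w_{61}=0$. Thus $e_1\in\ker(\Omega_w)\setminus\A(x)$, and no Laplacian on this cycle satisfies \eqref{eq:spec} in the turned frame.

The only parallel links of the cycle are $\{3,4\}$ and $\{4,5\}$. For $k=2$, each projection therefore has at most one plateau, with at most three agents. Hence \eqref{eq:L} on $C_6^2$, with leaders $1,2,3$, serves every $R$.

\subsection{An Optimal Spatial Formation}

Place $13$ agents at $(t,t^2,t^3)$, $t=-6,\dots,6$, in this order on the ring. No four are coplanar. The vector from agent $t$ to agent $t+1$ is $(1,m,(3m^2+1)/4)$ with $m=2t+1$, and any three such vectors are independent. The vector that closes the ring is parallel to $(1,0,36)$. It lies in the span of two of the others only if $1-3m_1m_2=144$, which is impossible modulo $3$.

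At most two of these thirteen vectors are therefore orthogonal to a given $r$. For $k=2$, each projection has at most two plateaus, with at most three agents each. Two plateaus have distinct values, since no four agents are coplanar.

With any four leaders, \eqref{eq:L} on $C_{13}^2$ thus serves every $R\in\SO(3)$, and its $26$ links are the minimum. For comparison, two-neighbor joining from a triangle uses $23$ links and is not steerable. Four-neighbor joining from a tetrahedron, as in affine formation control, uses $42$.

\section{Conclusion}

For generic shapes, one sensing graph can support non-uniform scaling along all axes with $\lceil(d+1)n/2\rceil$ links and no fewer. We proved this for all $n\ge d+2$ when $d\ge3$, and for very large $n$ when $d=2$. In odd dimensions, the optimum has explicit local weights and survives agent joining.

The planar threshold was not optimized and is far beyond practical team sizes. Below it, for $n\ge5$, our results only place the minimum between $\lceil3n/2\rceil$ and $2n$. Local weights for the optimal graphs in even dimensions, bounds on the convergence rate, and limits on the sensing range also remain to be studied.

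\end{document}
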